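\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Fail}{\operatorname{Fail}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Raise or Lower the Threshold?\\
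Sharp Confidence Trade-offs for Scheduled Clipping\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under finite variance, clipped SGD has error $O(\sqrt{\ell/N})$ with probability $1-\delta$, where $\ell=\log(4/\delta)$, provided its threshold is tuned to $\delta$. We determine how much of this guarantee survives when the same run must also be accurate on average. Our results cover projected convex SGD with arbitrary deterministic stepsizes, thresholds, restarts, and averaging weights. For every moment order $p>1$, we find the best failure exponent compatible with a given expected error, up to constant factors. At $p=2$ and expected error $O(N^{-1/2})$, the best confidence factor is $\ell/\log\ell$ for nondecreasing thresholds and $(\ell/\log\ell)^{2/3}$ for arbitrary thresholds. The improvement therefore requires lowering the threshold during the run. We also characterize, by an integral test, the tail bounds that one schedule can satisfy at all confidence levels. In particular, the factor $\ell^{2/3}(\log\ell)^\gamma$ is attainable if and only if $\gamma>1/3$.
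\end{abstract}

\section{Introduction}

A clipping threshold limits the influence of a single stochastic gradient, at the price of a bias. Suvorikova et al.~\cite{Source} use this balance to compare clipped and unclipped averaged SGD. With $N$ gradients, a finite second moment, and $\ell_\delta=\log(4/\delta)$, their threshold is of order $\sqrt{N/\ell_\delta}$. It yields the optimal error $\sqrt{\ell_\delta/N}$ with probability $1-\delta$. However, its worst-case bias is of the same order, and bias affects typical runs as well as exceptional ones. For $p>2$ moments, they exhibit, in a linear model, a window of thresholds for which both the bias and the bounded-increment correction are negligible. This window closes at $p=2$.

We ask whether a better schedule can remove the conflict. The stepsize and the threshold may vary arbitrarily with time, the method may restart from averages, and the output may use any averaging weights. When gradients are bounded, there is no conflict: one constant stepsize gives $O(\sqrt{\ell_\delta/N})$ for every $\delta$~\cite{NJLS}. Under finite variance, a constant threshold with bias $N^{-1/2}$ must be of order at least $\sqrt N$, which suggests a confidence factor nearly linear in $\ell_\delta$.

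The correct exponent is neither $1/2$ nor $1$, but $2/3$. A late stage with a small stepsize can repair a large error, yet it moves too little to be harmed much by bias. It can therefore clip far below the usual level. A subadditivity property of the projected recursion shows that no schedule can exploit this effect further.

\paragraph{Contributions.} We prove three results, each with matching upper and lower bounds.
\begin{itemize}[leftmargin=*]
\item \textbf{The trade-off for arbitrary schedules.} For every $p>1$, Theorem~\ref{thm:all} gives the best failure exponent at accuracy $\eps$ among schedules with expected error at most $a$. At $p=2$ it is of order $Na^{1/2}\eps^{3/2}\log(\eps/a)$. The hard instances are linear objectives on an interval with i.i.d.\ two-point noise.
\item \textbf{The cost of never lowering the threshold.} For $p\ge2$, Theorem~\ref{thm:mon} solves the same problem for nondecreasing thresholds. This class includes unclipped SGD and constant or growing thresholds. At $p=2$ the exponent drops to $Na\eps\log(\eps/a)$.
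\item \textbf{An integral test for simultaneous guarantees.} At $p=2$, Theorem~\ref{thm:test} identifies exactly which tails that are exponential or lighter can be guaranteed by a schedule that does not know $\delta$.
\end{itemize}

\paragraph{Related work.}
High-probability bounds for truncated and clipped methods are developed in \cite{Nazin,Gorbunov,Sadiev,LiuZhou,Liu}. Under finite variance, a threshold of order $\sqrt N$ gives the factor $\ell_\delta$ in~\cite{LiuZhou}. Thresholds tuned to $\delta$ give $\sqrt{\ell_\delta}$ \cite{CarmonHinder,Liu,Source}, which no algorithm can improve~\cite{CarmonHinder}. The bias of a fixed threshold is known to be unavoidable \cite{Koloskova,Nekrasova}. Polynomial confidence lower bounds for unclipped, unprojected methods appear in \cite{Sadiev,FHL,Source}. The bound of Fatkhullin, H\"ubler, and Lan~\cite{FHL} allows arbitrary deterministic coefficients, and they point to projection as an obstacle to extending it. Peng, Tang, and Jia~\cite{Peng} treat arbitrary thresholds, but for the last iterate with an unknown horizon. Here the horizon is known and averaging is allowed. To our knowledge, no lower bound above $\sqrt{\ell_\delta/N}$ was available for this class, and no schedule with optimal expected error was known to attain a confidence exponent below one.

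The distinction between one confidence level and all levels comes from mean estimation \cite{Catoni,DLLO}. With known variance, a single estimator can be sub-Gaussian for all $\delta$ down to $e^{-cN}$~\cite{DLLO}. Our obstruction is a property of the recursion. Trade-offs between expectations and tails have been studied for bandits \cite{FanGlynn,SZZ}, also through changes of measure. Li, Chen, and Wang~\cite{LCW} give a summability criterion for guarantees that are uniform in time, whereas ours concerns uniformity in confidence.

Our upper bounds use iterative localization, in which stepsizes shrink and each stage is compared with its own starting point \cite{JNN,FKT}. It has been combined with clipping in private optimization~\cite{ALT}, and decreasing thresholds also occur in accelerated and restarted methods~\cite{Gorbunov}. Subadditivity of the reflected recursion of Lindley~\cite{Lindley} is familiar in queueing theory. We use it to compare the behavior of one schedule on different problems.

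\paragraph{Organization.}
Section~\ref{sec:model} defines schedules and states two tools. Section~\ref{sec:finite} gives the trade-offs, Section~\ref{sec:test} gives the integral test, and Section~\ref{sec:when} restates the results as confidence bounds. The remaining proofs are in the appendices.

\section{Problem Setting and Basic Tools}\label{sec:model}

We minimize a continuous convex function $F$ over a compact convex set $\cX\subset\R^d$ of diameter at most $D$, starting from a given $x_1\in\cX$. Write $F^\star=\min_\cX F$ and $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$. At step $k$, the oracle receives an $\cF_{k-1}$-measurable point $y_k\in\cX$ and returns an $\cF_k$-measurable vector $g_k$.

\begin{assumption}[conditional $p$-th moment]\label{ass}
For a fixed $p>1$ and every $k$,
\[
 s_k:=\E_{k-1}g_k\in\partial F(y_k),\qquad \E_{k-1}\norm{g_k}^p\le G^p .
\]
\end{assumption}

For $p\ge2$, this is the convex setting of \cite[Section~3]{Source} with all moment scales of order $G$. We normalize $D=G=1$; in general, errors are multiplied by $DG$. The minimax expected error has order
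\[
 a_N^\star:=N^{-\min\{1/2,\,1-1/p\}} .
\]
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on their subscripts.

\subsection{Schedules and their performance}

Let $\clip_\lambda(g)=g\min\{1,\lambda/\norm g\}$, with $\clip_\lambda(0)=0$. A \emph{schedule} $\sS$ of length $N$ consists of deterministic stepsizes $\eta_k\ge0$, thresholds $\lambda_k\in(0,\infty]$, and probability vectors $(w_{ki})_{i\le k}$. It runs
\begin{equation}\label{eq:schedule}
 y_k=\sum_{i\le k}w_{ki}x_i,\qquad h_k=\clip_{\lambda_k}(g_k),\qquad
 x_{k+1}=\Pi_\cX(y_k-\eta_kh_k),\qquad k=1,\dots,N,
\end{equation}
and returns $\widehat x=\sum_{i\le N+1}w_{N+1,i}x_i$. Taking $y_k=x_k$ gives projected SGD with an arbitrary output average, and $\lambda_k=\infty$ removes clipping. Other weights describe restarts from averages, as in \cite[Appendix~C]{Source}. Define
\[
 \Risk(\sS)=\sup\E[F(\widehat x)-F^\star],\qquad
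 \Fail(\sS,\eps)=\sup\Pp\bigl(F(\widehat x)-F^\star>\eps\bigr).
\]
Both suprema range over all dimensions, domains, starting points, objectives, and oracles described above.

\subsection{One stage of clipped SGD}

Let $a_n^\star\le b\le1$ and $0<T\le1/b$. A \emph{stage} $(n,T,b)$ starts from a point $z$ and makes $n$ projected steps with
\[
 \eta=T/n,\qquad \lambda=b^{-1/(p-1)} .
\]
It returns the average $z^+$ of its $n$ query points, the first of which is $z$. Thus $T$ is the sum of the stepsizes and $b$ bounds the clipping bias. Stages run consecutively form a schedule; unused steps receive stepsize zero. Deviations are governed by
\begin{equation}\label{eq:Phi}
 \Phi(u,b):=\min\Bigl\{u^2,\ u\,b^{1/(p-1)}\log\Bigl(1+\frac ub\Bigr)\Bigr\}.
\end{equation}
The first term is Gaussian. The second is the Poisson cost of enough gradients of size $\lambda$ to shift an average by $u$.

\begin{lemma}[global and local bounds for a stage]\label{lem:stage}
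For a stage $(n,T,b)$, whose starting point may depend on the past,
\begin{equation}\label{eq:stage-mean}
 \E F(z^+)-F^\star\le\frac1{2T}+\frac{3b}2,\qquad \E F(z^+)-\E F(z)\le3Tb^2 .
\end{equation}
For $b\le u\le1$, each of the inequalities
\begin{equation}\label{eq:stage-tail}
 F(z^+)-F^\star\le\frac1{2T}+5u,\qquad F(z^+)-F(z)\le23Tu^2
\end{equation}
fails with probability at most $2\exp(-n\Phi(u,b)/22)$.
\end{lemma}

The proof is in Appendix~\ref{app:stage}. We call the left-hand bounds \emph{global} and the right-hand bounds \emph{local}. The bias enters the local bounds quadratically.

\subsection{Subadditivity on an interval}

Let $\Pi$ denote projection onto $[0,1]$. Given a schedule and $v\in\R^N$, define
\[
 X_1(v)=\tfrac12,\qquad X_{k+1}(v)=\Pi\Bigl(\sum_{i\le k}w_{ki}X_i(v)+\eta_kv_k\Bigr),\qquad
 \sR(v)=\sum_{i\le N+1}w_{N+1,i}X_i(v).
\]

\begin{lemma}[subadditive response]\label{lem:response}
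The maps $X_k$ and $\sR$ are nondecreasing in each coordinate, and
\[
 \sR(v+v')\le\sR(v)+\sR(v'),\qquad \sR(-v)=1-\sR(v).
\]
\end{lemma}

\begin{proof}
The map $\Pi(s)=\min\{1,s_+\}$ is nondecreasing and subadditive, and $\Pi(1-s)=1-\Pi(s)$. Induction on $k$ gives all three properties for $X_k$. Convex combinations preserve them.
\end{proof}

For $F(x)=mx$ on $[0,1]$ with $x_1=1/2$, the output is $\sR(-h)$, where $h=(h_1,\dots,h_N)$. Hence
\begin{equation}\label{eq:linear}
 F(\widehat x)-F^\star=
 \begin{cases}|m|\,\sR(h),&m<0,\\ m\,(1-\sR(h)),&m>0.\end{cases}
\end{equation}

\section{Finite-Sample Trade-offs between Risk and Confidence}\label{sec:finite}

The best failure exponent compatible with expected error $a$ is
\[
 I_{\rm all}(a,\eps):=\sup\Bigl\{\log\frac4{\Fail(\sS,\eps)}:\ \sS\text{ has length }N,\ \Risk(\sS)\le a\Bigr\}.
\]
Let $I_\uparrow(a,\eps)$ be the same supremum restricted to $\lambda_1\le\dots\le\lambda_N$. We work in the range
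\begin{equation}\label{eq:range}
 a\ge Ka_N^\star,\qquad Ka\le\eps\le1/K,\qquad K:=2^{12}.
\end{equation}

\begin{theorem}[arbitrary schedules]\label{thm:all}
For $p>1$ and $(a,\eps)$ satisfying \eqref{eq:range},
\[
 I_{\rm all}(a,\eps)\asymp_p N\,\Phi\bigl(\eps,\sqrt{a\eps}\bigr).
\]
This order is attained by the two stages $(n,4/a,a/4)$ and $(n,1/\eps,\sqrt{a\eps/6})$, where $n=\lfloor N/2\rfloor$.
\end{theorem}

\begin{theorem}[nondecreasing thresholds]\label{thm:mon}
For $p\ge2$ and $(a,\eps)$ satisfying \eqref{eq:range},
\[
 I_\uparrow(a,\eps)\asymp_p N\,\Phi(\eps,a).
\]
This order is attained by the single stage $(N,2/a,a/2)$.
\end{theorem}

Appendix~\ref{app:finite} contains both proofs. The impossibility statements remain valid if $\Risk$ and $\Fail$ are evaluated only on linear objectives on $[0,1]$ with i.i.d.\ two-point gradients.

The two formulas differ only in the bias that the schedule can afford. A final stage with $T=1/\eps$ reaches accuracy $\eps$ from any starting point. By \eqref{eq:stage-mean}, it raises the expected error by only $O(b^2/\eps)$. It can therefore use $b\asymp\sqrt{a\eps}$, which is much larger than $a$.

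The converse has the same scaling. Consider gradients that usually equal $b$, with rare negative jumps that make the mean at most $-b$. A schedule of risk $a$ must follow the jumps, so $\E\sR(h)\le a/b$. Superposing $r$ such sequences multiplies both the usual value and the jump rate by $r$. By subadditivity, the expected response is then at most $ra/b$. For $r\asymp\sqrt{\eps/a}$ and $b\asymp\sqrt{a\eps}$, the schedule still follows the jumps, although the usual gradient is now of order $\eps$. The superposed sequence is a large deviation of another problem, in which following the jumps is a mistake.

\begin{remark}[momentum and other gradient maps]\label{rem:general}
The upper bound on $I_{\rm all}$ also holds when $\eta_kh_k$ in \eqref{eq:schedule} is replaced by $\sum_{i\le k}c_{ki}(\norm{g_i})g_i$, where the functions $c_{ki}\ge0$ are deterministic and nonincreasing. The query points may be arbitrary. This includes normalization, smooth clipping, discarding large gradients, dual averaging, and momentum applied after clipping. See Appendix~\ref{app:superposition}.
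\end{remark}

\section{One Schedule for All Confidence Levels}\label{sec:test}

The two-stage schedule is designed for one value of $\eps$. We now require protection at every accuracy. Let $p=2$, and let $H:[1,\infty)\to\R$ be nondecreasing with $H(t)\ge t$. Call $H$ \emph{attainable} if there are a constant $C$ and schedules $\sS_N$ of length $N$ such that
\begin{equation}\label{eq:attain}
 \Fail\bigl(\sS_N,\,Ct/\sqrt N\bigr)\le e^{-H(t)}\qquad\text{for all }t\ge1\text{ and }N\ge1 .
\end{equation}

\begin{theorem}[integral test]\label{thm:test}
The function $H$ is attainable if and only if
\begin{equation}\label{eq:test}
 \int_2^\infty\Bigl(\frac{H(t)}{\log t}\Bigr)^{2/3}\frac{dt}{t^2}<\infty .
\end{equation}
\end{theorem}

\begin{corollary}[confidence-free schedules]\label{cor:gamma}
Let $p=2$ and $\gamma\in\R$. There are a constant $C$ and schedules, not depending on $\delta$, such that for every problem, every $N$, and every $\delta\in(0,1)$,
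\[
 F(\widehat x)-F^\star\le C\,\frac{\ell_\delta^{2/3}(\log\ell_\delta)^\gamma}{\sqrt N}
 \quad\text{with probability at least }1-\delta,
\]
if and only if $\gamma>1/3$.
\end{corollary}

The test arises because different accuracies compete for two resources. Suppose that accuracy $t_j/\sqrt N$ receives a fraction $\nu_j$ of the iterations and a fraction $\alpha_j$ of the expected error. Theorem~\ref{thm:all} suggests an exponent of order $\nu_j\alpha_j^{1/2}t_j^{3/2}\log t_j$, and H\"older's inequality gives $\sum_j\nu_j^{2/3}\alpha_j^{1/3}\le1$. Appendix~\ref{app:test} proves that every schedule obeys such a constraint and that a chain of stages attains it. The necessity proof uses linear objectives on boxes, with independent gradients whose law varies with $k$, as Assumption~\ref{ass} permits.

\section{When Does Lowering the Threshold Help?}\label{sec:when}

Fix $A\ge K$ and require $\Risk(\sS)\le a:=Aa_N^\star$, so that the expected error has optimal order. Let $\eps_{\rm all}(\delta)$ be the infimum of the accuracies $\eps$ for which such a schedule can have $\Fail(\sS,\eps)\le\delta$. Define $\eps_\uparrow(\delta)$ in the same way for nondecreasing thresholds.

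\begin{corollary}[confidence factors and Gaussian ranges]\label{cor:regimes}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\ell_\delta$ is large enough and the respective right-hand side is small enough, in terms of $A$ and $p$ only, then
\[
 \eps_{\rm all}(\delta)\asymp_{A,p}a_N^\star\Bigl(\frac{\ell_\delta}{\log\ell_\delta}\Bigr)^{\frac{2p-2}{2p-1}}\quad(1<p\le2),\qquad
 \eps_\uparrow(\delta)\asymp_A\frac{\ell_\delta}{\sqrt N\log\ell_\delta}\quad(p=2).
\]
\item Let $p>2$ and $N\to\infty$, with $\eps=\eps_N$ satisfying \eqref{eq:range}. The best failure exponent has the Gaussian order $N\eps^2$ if and only if
\begin{align*}
 N\eps^2&=O\bigl(N^{\frac{p-2}{p-1}}\log^2N\bigr)&&\text{for nondecreasing thresholds},\\
 N\eps^2&=O\bigl(N^{\frac{2p-4}{2p-3}}(\log N)^{\frac{4p-4}{2p-3}}\bigr)&&\text{for arbitrary thresholds}.
\end{align*}
\item Let $p=2$. For every $C\ge1$ there are $c,\ell_0>0$ with the following property. If $\ell_0\le\ell_\delta\le cN$, then any schedule with $\Fail(\sS,C\sqrt{\ell_\delta/N})\le\delta$ has $\Risk(\sS)\ge c\sqrt{\ell_\delta/N}$.
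\end{enumerate}
\end{corollary}

Part (iii) shows that the bias of the balanced threshold in \cite[Section~3.1]{Source} cannot be scheduled away. Any schedule with the same high-probability guarantee also pays the factor $\sqrt{\ell_\delta}$ in worst-case expectation. Part (ii) shows that the separation persists with more moments. At $p=3$, lowering the threshold extends the Gaussian range of $\ell_\delta$ from $N^{1/2}$ to $N^{2/3}$, up to logarithms. The finite-variance results are summarized below.

\begin{center}
\begin{tabular}{lll}
\toprule
Requirement ($p=2$) & Thresholds & Best factor multiplying $N^{-1/2}$\\
\midrule
One $\delta$ & arbitrary & $\ell_\delta^{1/2}$ (known \cite{CarmonHinder,Source})\\
One $\delta$ and optimal risk & nondecreasing & $\ell_\delta/\log\ell_\delta$\\
One $\delta$ and optimal risk & arbitrary & $(\ell_\delta/\log\ell_\delta)^{2/3}$\\
All $\delta$ & arbitrary & $\ell_\delta^{2/3}(\log\ell_\delta)^\gamma$, exactly for $\gamma>1/3$\\
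\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Under finite variance, no deterministic clipping schedule is sub-Gaussian at all confidence levels. The best confidence exponent compatible with optimal expected error is $2/3$, and it is $1$ if the threshold never decreases. These limits concern methods whose parameters are fixed before the run. They do not apply to data-dependent thresholds, error feedback, or robust aggregation, and our proofs do not cover clipping of mini-batch averages. For identically distributed noise, we have established the exponent $2/3$ but not the necessity of the exact integral test.

\begin{thebibliography}{99}
\bibitem{Source} A.~Suvorikova, E.~Gladin, D.~Dvinskikh, A.~Agafonov, M.~Alkousa, Y.~Dorn, V.~Matyukhin, and A.~Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19(4), 2009.
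\bibitem{Nazin} A.~Nazin, A.~Nemirovsky, A.~Tsybakov, and A.~Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Autom. Remote Control}, 80, 2019.
\bibitem{Gorbunov} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{Sadiev} A.~Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. \emph{ICML}, 2023.
\bibitem{LiuZhou} Z.~Liu and Z.~Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises: high-probability bound, in-expectation rate and initial distance adaptation. arXiv:2303.12277, 2023.
\bibitem{Liu} Z.~Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178, 2025.
\bibitem{CarmonHinder} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.
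\bibitem{Koloskova} A.~Koloskova, H.~Hendrikx, and S.~Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. \emph{ICML}, 2023.
\bibitem{Nekrasova} A.~Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
\bibitem{FHL} I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.
\bibitem{Peng} Y.~Peng, Z.~Tang, and W.~Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.
\bibitem{Catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4), 2012.
\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44(6), 2016.
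\bibitem{FanGlynn} L.~Fan and P.~Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{SZZ} D.~Simchi-Levi, Z.~Zheng, and F.~Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.
\bibitem{LCW} R.~Li, K.~Chen, and T.~Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.
\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{ALT} H.~Asi, D.~Liu, and K.~Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. \emph{NeurIPS}, 2024.
\bibitem{Lindley} D.~Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.}, 48, 1952.
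\bibitem{FukNagaev} D.~Fuk and S.~Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, 16(4), 1971.
\end{thebibliography}

\appendix
\section*{Guide to the Appendices}

\begin{center}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Appendix & Contents\\
\midrule
\ref{app:stage} & Concentration and the proof of Lemma~\ref{lem:stage}.\\
\ref{app:finite} & Schedules and lower constructions for Theorems~\ref{thm:all} and~\ref{thm:mon}.\\
\ref{app:test} & Both directions of Theorem~\ref{thm:test}.\\
\ref{app:cor} & Calculations for Corollaries~\ref{cor:gamma} and~\ref{cor:regimes}.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Concentration and the Analysis of One Stage}\label{app:stage}

\subsection{Bounded increments with a finite moment}

The following inequality is a version of the truncated estimate of Fuk and Nagaev~\cite{FukNagaev}. We prove the form that we need.

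\begin{lemma}\label{lem:conc}
Let $b,u\in(0,1]$ and $\lambda=b^{-1/(p-1)}$. If scalar martingale differences satisfy $|d_k|\le\lambda$ and $\E_{k-1}|d_k|^p\le1$, then
\[
 \Pp\Bigl(\max_{m\le n}\sum_{k\le m}d_k>nu\Bigr)\le\exp\bigl(-n\Phi(u,b)/22\bigr).
\]
\end{lemma}

\begin{proof}
Set $\theta=\min\{u/(4e),\,(2\lambda)^{-1}\log(1+u/b)\}\le1$. The function $y^{2-p}e^{\theta y}$ is increasing if $p\le2$ and log-convex if $p\ge2$. Its maximum on $[1,\lambda]$ is therefore at an endpoint, and
\[
 y^2e^{\theta y}\le e+y^p\bigl(e+\lambda^{2-p}e^{\theta\lambda}\bigr),\qquad 0\le y\le\lambda .
\]
Use $e^t\le1+t+\frac12t^2e^{|t|}$, then $\lambda^{1-p}=b$, and then $te^t\le(e^{2t}-1)/2$ for $t\ge0$. This gives
\[
 \log\E_{k-1}e^{\theta d_k}\le\theta\Bigl(e\theta+\frac b2\,\theta\lambda e^{\theta\lambda}\Bigr)\le\theta\Bigl(\frac u4+\frac u4\Bigr).
\]
Thus $\exp(\theta\sum_{k\le m}d_k-m\theta u/2)$ is a nonnegative supermartingale. Its maximal inequality bounds the probability by $e^{-n\theta u/2}$. Finally, $\theta u/2\ge\Phi(u,b)/(8e)$ and $8e<22$.
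\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
Index the stage so that $y_1=z$ and $y_{k+1}=\Pi_\cX(y_k-\eta h_k)$. Put $\bar h_k=\E_{k-1}h_k$. We have $\norm{g_k-h_k}\le\norm{g_k}^p\lambda^{1-p}$. Both $\E_{k-1}\norm{h_k}^2$ and $\lambda b$ are at most $\max\{1,\lambda^{2-p}\}$, which is at most $nb^2$ because $b\ge a_n^\star$. Hence
\begin{equation}\label{eq:moments}
 \norm{s_k-\bar h_k}\le b,\qquad \E_{k-1}\norm{h_k}^2\le nb^2,\qquad \lambda\le nb .
\end{equation}

Let $c=F^\star$ for the global bounds and $c=F(z)$ for the local bounds. Define
\[
 \mathcal C=\{x\in\cX:F(x)\le c\},\qquad e_k=y_k-\Pi_{\mathcal C}(y_k),\qquad \Delta_k=(F(y_k)-c)_+ .
\]
Convexity gives $\ip{s_k}{e_k}\ge\Delta_k$, and nonexpansiveness gives $\norm{e_{k+1}}\le\norm{e_k-\eta h_k}$. Expanding the square and summing, for $m\le n$,
\begin{equation}\label{eq:master}
 \norm{e_{m+1}}^2+2\eta\sum_{k\le m}\Delta_k\le\norm{e_1}^2+2\eta\sum_{k\le m}\ip{s_k-h_k}{e_k}+\eta^2\sum_{k\le m}\norm{h_k}^2 .
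\end{equation}
At $m=n$, Jensen's inequality shows that the left-hand side is at least $2T(F(z^+)-c)$.

\emph{Expectations.} In the global case $\norm{e_k}\le1$. By \eqref{eq:moments}, the expected right-hand side is at most $1+2Tb+T^2b^2\le1+3Tb$. In the local case $e_1=0$. With $M^2=\max_{k\le n+1}\E\norm{e_k}^2$, the expected right-hand side is at most $2TbM+T^2b^2$. This quantity bounds $M^2$, so $M\le(1+\sqrt2)Tb$, and the quantity is at most $6T^2b^2$. This proves \eqref{eq:stage-mean}.

\emph{Deviations.} Let $v_k$ be predictable with $\norm{v_k}\le1$. Since $\norm{h_k}\le\min\{\lambda,\norm{g_k}\}$, Lemma~\ref{lem:conc} applies to both
\[
 \tfrac12\ip{\bar h_k-h_k}{v_k}\qquad\text{and}\qquad\bigl(\norm{h_k}^2-\E_{k-1}\norm{h_k}^2\bigr)/(2\lambda).
\]
By \eqref{eq:moments}, outside an event of probability at most $2\exp(-n\Phi(u,b)/22)$ we have, for all $m\le n$,
\begin{equation}\label{eq:good}
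 \eta\sum_{k\le m}\ip{s_k-h_k}{v_k}\le T(b+2u)\le3Tu,\qquad
 \eta^2\sum_{k\le m}\norm{h_k}^2\le T^2(b^2+2bu)\le3T^2bu .
\end{equation}
In the global case take $v_k=e_k$. The right-hand side of \eqref{eq:master} is then at most $1+9Tu$.

In the local case take $v_k=\clip_1(e_k/(7Tu))$. If $\norm{e_k}\le7Tu$ for all $k\le m$, then \eqref{eq:good} bounds the right-hand side of \eqref{eq:master} by $45T^2u^2\le(7Tu)^2$. Starting from $e_1=0$, induction extends this bound to $m=n$. Dividing by $2T$ proves \eqref{eq:stage-tail}.
\end{proof}

\section{Proofs for the Finite-Sample Trade-offs}\label{app:finite}

We use two consequences of \eqref{eq:Phi}. Multiplying either argument of $\Phi$ by a constant changes its value by a bounded factor, depending only on that constant and $p$. Also, $N\Phi(u,b)\ge\log2$ when $u\ge b\ge a_N^\star$. Additive constants in upper bounds on the failure exponent can therefore be absorbed.

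\subsection{Attaining the bounds}

Under \eqref{eq:range}, all stages in Theorems~\ref{thm:all} and~\ref{thm:mon} meet the conditions of Lemma~\ref{lem:stage}, since $a^\star_{\lfloor N/2\rfloor}\le2a_N^\star$.

In Theorem~\ref{thm:all}, the first stage has expected error at most $a/2$ by the global bound. The second adds at most $3\eps^{-1}(a\eps/6)=a/2$ by the local bound. The global deviation bound for the second stage, with $u=\eps/10$, gives
\[
 \Fail(\sS,\eps)\le2\exp\bigl(-n\Phi(\eps/10,\sqrt{a\eps/6})/22\bigr).
\]
In Theorem~\ref{thm:mon}, the global bounds give $\Risk(\sS)\le a$ and $\Fail(\sS,\eps)\le2\exp(-N\Phi(\eps/10,a/2)/22)$. These are the required lower bounds on $I_{\rm all}$ and $I_\uparrow$.

\subsection{Two-point laws and change of measure}

For the rest of this appendix, fix a schedule with $\Risk(\sS)\le a$. Call a scalar law \emph{admissible} if its $p$-th absolute moment is at most one. An admissible law with mean $m$ defines an i.i.d.\ oracle for the problem in \eqref{eq:linear}. A decorated symbol such as $\widetilde h$ always denotes the clipped version of the corresponding sequence $\widetilde g$.

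Let $\mu(u,J,q)$ be the law that equals $-J$ with probability $q$, an outcome called a \emph{jump}, and equals $u$ otherwise. For $0<b\le1/8$, put $J_b=(8b)^{-1/(p-1)}\ge1$. If $0\le u\le1/2$, $0<J\le J_b$, and $qJ\le2b$, then $\mu(u,J,q)$ is admissible, because $u^p+qJ^p\le3/4$. The law $\mu(b,J,2b/J)$ has mean at most $-b$. Hence \eqref{eq:linear} gives
\begin{equation}\label{eq:follow}
 \E\sR(h)\le a/b\qquad\text{for i.i.d.\ }g_k\sim\mu(b,J,2b/J),\quad 2b\le J\le J_b .
\end{equation}

For probability measures $\mathbf P,\mathbf Q$ and an event $E$, the data-processing inequality gives $\KL(\mathbf Q\|\mathbf P)\ge\mathbf Q(E)\log(1/\mathbf P(E))-\log2$. Consequently,
\begin{equation}\label{eq:com}
 \mathbf Q(E)\ge\tfrac12\quad\Longrightarrow\quad\log\frac1{\mathbf P(E)}\le2\KL(\mathbf Q\|\mathbf P)+\log4 .
\end{equation}

\begin{lemma}[tilting]\label{lem:tilt}
Let $P$ be admissible with mean at least $3\eps$. Suppose that i.i.d.\ gradients with law $Q$ give $\sR(h)\le1/2$ with probability at least $1/2$. Then
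\[
 \log\frac4{\Fail(\sS,\eps)}\le2N\KL(Q\|P)+\log16 .
\]
The condition on $Q$ holds in particular if $\E\sR(h)\le1/4$ under $Q$.
\end{lemma}

\begin{proof}
Under $P$, the error on $\{\sR(h)\le1/2\}$ is at least $3\eps/2$. Apply \eqref{eq:com} to the product laws. The last assertion is Markov's inequality.
\end{proof}

Let $P$ be the law on $\{-1,1\}$ with mean $3\eps$, and let $Q$ be uniform on this set. Under $Q$, Lemma~\ref{lem:response} shows that $\sR(h)$ and $1-\sR(h)$ have the same law. Moreover, $\KL(Q\|P)=-\frac12\log(1-9\eps^2)\le9\eps^2$. Thus
\[
 I_\uparrow(a,\eps)\le I_{\rm all}(a,\eps)\lesssim N\eps^2 .
\]
It remains to obtain the second term of $\Phi$ in each theorem. We will use
\begin{equation}\label{eq:kl}
 \KL\bigl(\mu(u,J,q')\,\|\,\mu(u,J,q)\bigr)\le q'\log(q'/q),\qquad q'\ge q .
\end{equation}

\subsection{Superposition: the converse in Theorem~\ref{thm:all}}\label{app:superposition}

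Set
\[
 r=\lfloor\sqrt{\eps/a}\rfloor,\qquad b=4\eps/r,\qquad J=J_b,\qquad q=2b/J .
\]
By \eqref{eq:range}, $r\ge64$, $4\sqrt{a\eps}\le b\le8\sqrt{a\eps}$, and $rq=8\eps/J\le1$.

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1]$. For $i=1,\dots,r$, define
\[
 g^{(i)}_k=\begin{cases}-J,&(i-1)q<U_k\le iq,\\ b,&\text{otherwise},\end{cases}
 \qquad
 \widetilde g_k=\begin{cases}-J,&U_k\le rq,\\ rb,&\text{otherwise}.\end{cases}
\]
We claim that $\widetilde h_k\le\sum_ih_k^{(i)}$ for every threshold $\lambda_k$. If $U_k>rq$, this is the inequality $\min\{rb,\lambda_k\}\le r\min\{b,\lambda_k\}$. If $U_k\le rq$, one summand equals $\widetilde h_k$ and the others are positive.

Each sequence $g^{(i)}$ is i.i.d.\ with law $\mu(b,J,q)$. Lemma~\ref{lem:response} and \eqref{eq:follow} therefore give
\[
 \E\sR(\widetilde h)\le\sum_{i=1}^r\E\sR(h^{(i)})\le\frac{ra}b=\frac{r^2a}{4\eps}\le\frac14 .
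\]
The law of $\widetilde g_k$ is $Q=\mu(4\eps,J,rq)$. The law $P=\mu(4\eps,J,q)$ is admissible and has mean $4\eps(1-q)-2b\ge3\eps$. By Lemma~\ref{lem:tilt} and \eqref{eq:kl},
\[
 \log\frac4{\Fail(\sS,\eps)}\le16N\eps\,(8b)^{1/(p-1)}\log\frac{4\eps}b+\log16 .
\]
Since $b\asymp\sqrt{a\eps}$, this completes the proof of Theorem~\ref{thm:all}.\qed

For Remark~\ref{rem:general}, take $\eta_k=1$ and $h_k=\sum_{i\le k}\psi_{ki}(g_i)$, where $\psi_{ki}(g)=c_{ki}(|g|)g$. The Gaussian and superposition arguments use only that each $\psi=\psi_{ki}$ is odd, that $\psi(b)\ge0$, and that $\psi(rb)\le r\psi(b)$. The oracles ignore the query point.

\subsection{Rescaling: the converse in Theorem~\ref{thm:mon}}

Assume now that $p\ge2$ and that the thresholds are nondecreasing. Set
\[
 b_0=24a,\qquad J_0=J_{b_0},\qquad q_0=2b_0/J_0,\qquad \Lambda=J_0/8\ge1/8 .
\]
Let $\tau$ be the first index with $\lambda_\tau>\Lambda$, or $N+1$ if there is none. Define a deterministic sequence by
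\[
 z_k=1\quad(k\le\tau),\qquad z_{k+1}=\Pi\Bigl(\sum_{i\le k}w_{ki}z_i-2b_0\eta_k\Bigr)\quad(k\ge\tau),
\]
and put $\widehat z=\sum_iw_{N+1,i}z_i$.

\paragraph{The steps before $\tau$ have little influence.}
We show that $\widehat z\le1/8$. Take i.i.d.\ sequences $g_k\sim\mu(b_0,J_0,q_0)$ and $g_k'\sim\mu(b_0,\Lambda,q_0)$ with the same jump times. The second law is admissible and has mean $b_0(1-q_0)-b_0/4\ge b_0/2$. By \eqref{eq:linear} and \eqref{eq:follow},
\begin{equation}\label{eq:separate}
 \E[\sR(h')-\sR(h)]\ge1-3a/b_0=7/8 .
\end{equation}
For $k<\tau$ we have $h_k'=h_k$. For every $k$ we have $h_k'\ge h_k$ and $\E[h_k'-h_k]\le q_0J_0=2b_0$. Since $\Pi$ is nondecreasing and $1$-Lipschitz, the numbers $d_k=\E[X_k(h')-X_k(h)]$ satisfy
\[
 d_k=0\quad(k\le\tau),\qquad d_{k+1}\le\min\Bigl\{1,\sum_{i\le k}w_{ki}d_i+2b_0\eta_k\Bigr\}\quad(k\ge\tau).
\]
Induction gives $z_k\le1-d_k$ for all $k$. Averaging and using \eqref{eq:separate} yields $\widehat z\le1/8$.

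\paragraph{The later gradients can be rescaled.}
Set
\[
 b=\sqrt{40a\eps},\qquad t=5\eps/b,\qquad J=\Lambda/(2t),\qquad q=2b/J=20\eps/\Lambda .
\]
By \eqref{eq:range}, $b_0\le b\le\eps$, $t\ge1$, and $q\le1$. Since $p\ge2$, we have $J_0/J_b\le b/b_0=t/3$, and hence $J\le J_b$.

Take i.i.d.\ sequences $g_k''\sim\mu(b,J,q)$ and $\widetilde g_k\sim Q:=\mu(4\eps,\Lambda,q)$ with the same jump times. Both are bounded by $\Lambda$, so neither is clipped at any step $k\ge\tau$. Because $4\eps\le5\eps-48a$ and $-\Lambda\le-\Lambda/2-48a$,
\[
 \widetilde h_k\le t\,h_k''-2b_0\qquad(k\ge\tau).
\]
It follows that $X_k(\widetilde h)\le tX_k(h'')+z_k$ for all $k$. Indeed, this is trivial for $k\le\tau$, and the induction step uses $\Pi(ts+s')\le t\Pi(s)+\Pi(s')$, valid for $t\ge1$. By \eqref{eq:follow},
\[
 \E\sR(\widetilde h)\le ta/b+\widehat z\le\tfrac18+\tfrac18=\tfrac14 .
\]
The law $P=\mu(4\eps,\Lambda,q_0)$ is admissible and has mean $4\eps(1-q_0)-6a\ge3\eps$. Also, $q=160\eps(192a)^{1/(p-1)}$ and $q/q_0=10\eps/(3a)$. Lemma~\ref{lem:tilt} and \eqref{eq:kl} give
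\[
 \log\frac4{\Fail(\sS,\eps)}\le320N\eps\,(192a)^{1/(p-1)}\log\frac{10\eps}{3a}+\log16 .
\]
This completes the proof of Theorem~\ref{thm:mon}.\qed

\section{Proof of the Integral Test}\label{app:test}

Here $p=2$. Then $\Phi(u,b)=ub\log(1+u/b)$ is nondecreasing in both arguments and homogeneous of degree two. For $j\ge1$, define
\[
 \kappa_j=8^{-j}\bigl(H(8^j)/j\bigr)^{2/3},\qquad \bar\kappa_j=\sum_{i\le j}2^{i-j}\kappa_i .
\]
By monotonicity of $H$, the integral in \eqref{eq:test} over $[8^j,8^{j+1}]$ lies between constant multiples of $\kappa_j$ and $\kappa_{j+1}$. Thus \eqref{eq:test} is equivalent to $\sum_j\kappa_j<\infty$. Moreover,
\begin{equation}\label{eq:regular}
 \bar\kappa_j\ge\kappa_j,\qquad \bar\kappa_{j+1}\ge\bar\kappa_j/2,\qquad \sum_{j\le m}\bar\kappa_j\le2\sum_{j\le m}\kappa_j .
\end{equation}
Both directions use the following scales, with $A$ and $M$ chosen separately in each:
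\begin{equation}\label{eq:scales}
 a=A/\sqrt N,\qquad \alpha_j=\bar\kappa_j/M,\qquad \eps_j=8^ja,\qquad b_j=\sqrt{\alpha_ja\eps_j}.
\end{equation}
By \eqref{eq:regular}, $b_{j+1}\ge2b_j$.

\subsection{Sufficiency}

Suppose that $\sum_j\kappa_j<\infty$. Take $M=\sum_{j\ge1}\bar\kappa_j$, so that $\sum_j\alpha_j=1$ and $b_j\le\eps_j$. Choose $A\ge1/\alpha_1$ with $A^2\ge88M^{3/2}$. Let $m$ be the number of indices $j\ge1$ with $\eps_j\le1$. Run the stages
\[
 (n_j,\ 1/\eps_j,\ b_j),\qquad n_j=\lfloor\alpha_jN\rfloor,\qquad j=1,\dots,m,
\]
in this order, and return $x_1$ if $m=0$.

We have $\alpha_jNb_j^2=A^2\alpha_j^28^j\ge8A^2\alpha_1^2\ge8$. Since $b_j\le1$ for $j\le m$, it follows that $n_j\ge\alpha_jN/2$ and $n_jb_j^2\ge1$. The stages are therefore valid and use at most $N$ steps. Their output is an average of query points, so its error is at most one, because $\norm{s_k}\le1$.

Fix $i\le m$. For $i\le j\le m$, put $u_j=\max\{b_j,2^{j-i}\eps_i\}\le\eps_j$. Apply the global bound in \eqref{eq:stage-tail} to stage $i$ with $u=u_i=\eps_i$, and the local bound to each later stage $j$ with $u=u_j$. If all these bounds hold, the final error is at most
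\[
 \frac{11}2\eps_i+23\sum_{j=i+1}^m\frac{u_j^2}{\eps_j}
 \le\frac{11}2\eps_i+23\sum_{j>i}\bigl(\alpha_ja+2^{i-j}\eps_i\bigr)\le32\eps_i .
\]
To bound the failure probability, note that $\Phi(u_j,b_j)\ge4^{j-i}\Phi(\eps_i,b_i)$ and $\alpha_j\ge2^{i-j}\alpha_i$. Also, $\log(\eps_i/b_i)\ge\frac i2\log8\ge i$. Hence
\[
 \frac{n_j\Phi(u_j,b_j)}{22}\ge2^{j-i}\,\frac{A^2}{44}\,(8^i\alpha_i)^{3/2}\,i\ge2^{j-i+1}H(8^i).
\]
Since $H(8^i)\ge8$, the total failure probability is at most $\sum_{l\ge1}2\exp(-2^lH(8^i))\le e^{-H(8^i)}$. Thus $\Fail(\sS_N,32\eps_i)\le e^{-H(8^i)}$. The same is true for $i>m$, because then $\eps_i>1$. Given $t\ge1$, choose $i$ with $8^{i-1}\le t<8^i$. This proves \eqref{eq:attain} with $C=256A$.

\subsection{Necessity}

Suppose that \eqref{eq:attain} holds. Integrating the tail and using $H(t)\ge t$ gives $\Risk(\sS_N)\le2C/\sqrt N$. Fix $m\ge1$. We will bound $\sum_{j\le m}\kappa_j$ independently of $m$.

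Use \eqref{eq:scales} for $j\le m$, with $A=64C$ and $M=\sum_{j\le m}\bar\kappa_j$. Choose $N$ so large that $\eps_m\le1/16$, and consider $\sS=\sS_N$. Put $D_j=b_j/\eps_j$ and $\mathbf b=(b_1,\dots,b_m)$. Then
\begin{equation}\label{eq:box}
 \sum_{j\le m}\alpha_j=1,\qquad b_jD_j=\alpha_ja,\qquad \sum_{j\le m}D_j^2\le\frac18,\qquad \norm{\mathbf b}\le\frac18,\qquad \Risk(\sS)\le\frac a{32}.
\end{equation}

\paragraph{Step 1: prescribing the gradient norm.}
Replace a domain $\cX$ by $\cX\times\{0\}$. Given a random vector $g_k$ and a random number $L_k\ge\max\{\norm{g_k},1/2\}$, let the oracle return
\[
 \Bigl(g_k,\ \pm\sqrt{L_k^2-\norm{g_k}^2}\Bigr),
\]
with an independent fair sign. This vector has mean $(\E g_k,0)$ and norm $L_k$. Projection discards the extra coordinate, so the step on $\cX$ is $\eta_k\min\{1,\lambda_k/L_k\}g_k$. If $\lambda_k<1/2$, this step is unchanged when $(\eta_k,\lambda_k)$ is replaced by $(2\eta_k\lambda_k,1/2)$.

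All oracles below have this form. We may therefore assume $\lambda_k\ge1/2$, and define $\sR$ using the modified stepsizes. Unless stated otherwise, $L_k=\max\{\norm{g_k},1/2\}$.

\paragraph{Step 2: one test sequence for each level.}
Say that level $j$ is \emph{hidden} at step $k$ if $\lambda_kb_j\le1/256$, and \emph{visible} otherwise. Define
\[
 J_k=\min\Bigl\{\lambda_k,\frac1{16a}\Bigr\}\ge\frac12,\qquad
 q_{kj}=\begin{cases}4\eps_j/J_k,&j\text{ visible at }k,\\0,&j\text{ hidden at }k.\end{cases}
\]
Then $q_{kj}\le1/2$. Let $B_{kj}$ be independent Bernoulli variables with means $q_{kj}$, and set
\[
 Z_{kj}=2\eps_j-J_kB_{kj},\qquad Z_j=(Z_{kj})_{k\le N}.
\]
Note that $|Z_{kj}|\le J_k$. We claim that
\begin{equation}\label{eq:risk-budget}
 \sum_{j\le m}\alpha_j\,\E\sR(Z_j)\le\frac1{16}.
\end{equation}

To prove this, we construct an oracle for $F(x)=\ip{\mathbf b}{x}$ on the box $\prod_j[0,D_j]$, started at its center. Let $\xi_k\in\R^m$ have coordinates $\xi_{kj}=-D_jZ_{kj}/2$. The mean of $\xi_{kj}$ is $b_j$ for visible levels and $-b_j$ for hidden levels. By \eqref{eq:box},
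\[
 \norm{\xi_k}\le\frac{\lambda_k}4,\qquad
 \E\norm{\xi_k}^2\le\sum_jD_j^2(\eps_j^2+\eps_jJ_k)=\norm{\mathbf b}^2+aJ_k\le\frac18 .
\]
If no level is hidden at step $k$, take $g_k=h_k=h_k'=\xi_k$. Then $\E g_k=\mathbf b$, $\E L_k^2\le1$, and no clipping occurs.

Otherwise $\lambda_k$ is finite. Let $\pi_k=1/(16\lambda_k^2)\le1/4$. Independently of everything else, let $\omega_k$ equal each of $\pm1$ with probability $\pi_k$, and zero otherwise. Define
\[
 v_k=\frac{\mathbf b-\E\xi_k}{\pi_k}-\E\xi_k,\qquad h_k=\xi_k+\omega_kv_k,\qquad h_k'=\xi_k-\omega_kv_k .
\]
Geometric growth of the $b_j$ gives $\norm{\mathbf b-\E\xi_k}\le2\sum_{j\text{ hidden}}b_j\le1/(64\lambda_k)$. Hence $\norm{v_k}\le\lambda_k/4+1/8\le\lambda_k/2$ and $\norm{h_k}\le\lambda_k$. If $\omega_k=1$, take $g_k=2h_k$ and $L_k=2\lambda_k$. If $\omega_k\ne1$, take $g_k=h_k$. In both cases the clipped direction on the box is exactly $h_k$. Moreover,
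\[
 \E g_k=\E\xi_k+\pi_k(\E\xi_k+v_k)=\mathbf b,\qquad
 \E L_k^2\le\tfrac14+\E\norm{\xi_k}^2+5\pi_k\lambda_k^2\le1 .
\]
The oracle therefore satisfies Assumption~\ref{ass}.

Projection onto a box acts coordinatewise. Writing $h_{\cdot j}=(h_{kj})_{k\le N}$, the error of the schedule is
\[
 \sum_jb_jD_j\,\sR(-h_{\cdot j}/D_j)=a\sum_j\alpha_j\,\sR(-h_{\cdot j}/D_j).
\]
The sequences $h$ and $h'$ have the same law, and $Z_j=-h_{\cdot j}/D_j-h'_{\cdot j}/D_j$. By Lemma~\ref{lem:response}, the left-hand side of \eqref{eq:risk-budget} is at most $2\Risk(\sS)/a\le1/16$, as claimed.

Let $\mathcal J=\{j\le m:\E\sR(Z_j)\le1/4\}$. By \eqref{eq:risk-budget}, the other levels have total $\alpha$-weight at most $1/4$. By \eqref{eq:regular}, their $\kappa_j$ sum to at most $M/4\le\frac12\sum_{j\le m}\kappa_j$. Thus
\begin{equation}\label{eq:half}
 \sum_{j\le m}\kappa_j\le2\sum_{j\in\mathcal J}\kappa_j .
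\end{equation}

\paragraph{Step 3: each test sequence is a large deviation.}
Fix $j\in\mathcal J$ and consider $F(x)=2\eps_jx$ on $[0,1]$, started at $1/2$. Let $g_k=2\eps_j+J_k\sigma_k$, with independent $\sigma_k\in\{-1,0,1\}$. Under $\mathbf P$, let $\sigma_k$ equal each of $\pm1$ with probability $8^{-j}q_{kj}$. This oracle is unbiased, and
\[
 \E L_k^2\le\tfrac14+4\eps_j^2+8aJ_k\le1 .
\]
Under $\mathbf Q$, let $\sigma_k=-B_{kj}$. Then $g_k=Z_{kj}$, no clipping occurs, and $\widehat x=1-\sR(Z_j)$. Markov's inequality gives $\mathbf Q(\widehat x>1/2)\ge1/2$.

On $\{\widehat x>1/2\}$ the error exceeds $\eps_j\ge C8^j/\sqrt N$. Hence \eqref{eq:attain} gives $\mathbf P(\widehat x>1/2)\le e^{-H(8^j)}$. The value $\sigma_k=0$ is at least as likely under $\mathbf P$ as under $\mathbf Q$, so $\KL(\mathbf Q\|\mathbf P)\le j\log8\sum_kq_{kj}$. By \eqref{eq:com} and $H(8^j)\ge8$,
\begin{equation}\label{eq:level}
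 H(8^j)/j\le3\log8\sum_{k\le N}q_{kj}.
\end{equation}

\paragraph{Step 4: the levels share the iterations.}
With $1/\infty=0$, define
\[
 \nu_j=\frac1N\sum_{k:\ j\text{ visible at }k}\frac1{\lambda_kb_j}.
\]
For fixed $k$, the terms for visible levels are below $256$ and decrease by a factor of at least two from one level to the next. Hence $\sum_j\nu_j\le512$. Since $1/J_k\le1/\lambda_k+16a$,
\[
 \sum_kq_{kj}\le4N\eps_j(b_j\nu_j+16a)=4A^2\bigl(8^{3j/2}\alpha_j^{1/2}\nu_j+16\cdot8^j\bigr).
\]
Substituting into \eqref{eq:level} and taking the power $2/3$ gives
\[
 \kappa_j\lesssim A^{4/3}\bigl(\alpha_j^{1/3}\nu_j^{2/3}+2^{-j}\bigr),\qquad j\in\mathcal J .
\]
H\"older's inequality yields $\sum_j\alpha_j^{1/3}\nu_j^{2/3}\le512^{2/3}$. With \eqref{eq:half}, we obtain $\sum_{j\le m}\kappa_j\lesssim C^{4/3}$. Since $m$ was arbitrary, \eqref{eq:test} holds.\qed

\section{Confidence Calculations}\label{app:cor}

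\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Let $H(t)=\max\{t,\ t^{3/2}(\log(t_0t))^{-3\gamma/2}\}$, with $t_0>1$ large enough that $H$ is nondecreasing. Its inverse has order $\ell^{2/3}(\log\ell)^\gamma$ as $\ell\to\infty$. Bounded values of $t$ and $\ell_\delta$ affect only the constant $C$, so the stated guarantee is equivalent to attainability of $H$. The integrand in \eqref{eq:test} has order $t^{-1}(\log t)^{-\gamma-2/3}$. It is integrable exactly when $\gamma>1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
(i) For $p\le2$ and $b\le1$, the second term in \eqref{eq:Phi} is the smaller one. Write $\eps=Ba_N^\star$. In the range \eqref{eq:range}, Theorems~\ref{thm:all} and~\ref{thm:mon} give
\[
 I_{\rm all}\asymp_{A,p}B^{\frac{2p-1}{2p-2}}\log B,\qquad I_\uparrow\asymp_AB\log B\quad(p=2).
\]
Compare these expressions with $\ell_\delta$ and use that $\Fail(\sS,\eps)$ is nonincreasing in $\eps$.

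(ii) The exponent has order $N\eps^2$ exactly when
\[
 \eps=O\bigl(b^{1/(p-1)}\log(1+\eps/b)\bigr),
\]
where $b=a$ or $b=\sqrt{a\eps}$, respectively. Even without the logarithm, this holds for $\eps^2\le N^{-1/(p-1)}$ or $\eps^2\le N^{-1/(2p-3)}$, respectively. Above these values the logarithm has order $\log N$, because $p>2$. Solving for $N\eps^2$ gives the two ranges.

(iii) Apply Theorem~\ref{thm:all} with $a=c\sqrt{\ell_\delta/N}$ and $\eps=C\sqrt{\ell_\delta/N}$. Condition \eqref{eq:range} holds if $c\le(CK)^{-2}$ and $\ell_0=K^2/c^2$. The theorem gives $I_{\rm all}(a,\eps)\lesssim\ell_\delta\,C^{3/2}c^{1/2}\log(C/c)$. For small enough $c$, this forces $I_{\rm all}(a,\eps)<\ell_\delta$. Hence no schedule of risk at most $a$ has $\Fail(\sS,\eps)\le\delta$.
\end{proof}

\end{document}
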